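# A Short Proof of the Optimal Rates for Entity Ranking under Iterative Synthetic Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum likelihood estimation in the Bradley–Terry–Luce model when the data set is repeatedly enlarged by comparisons simulated from the latest fit. Jin and Yu (2026) showed that the resulting estimators keep the optimal $\ell_2$ and $\ell_\infty$ rates for polynomially many rounds, under a sampling condition stronger than graph connectivity. We give a short proof of their theorem that uses no leave-one-out sequences, no gradient descent and no induction on the error. A vector of centered Bernoulli outcomes is the center of a random box, and the likelihood update at the center of a box is close to its average over the box. The estimators therefore follow a sub-Gaussian martingale up to a summable error. The argument covers all rounds simultaneously and works whenever the expected degree is at least a large constant times $\log n$, which answers a question of Jin and Yu.

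## 1 Introduction

Pairwise comparisons are used to rank players, products and language models. In the Bradley–Terry–Luce (BTL) model (Bradley and Terry, 1952), each of $n$ items has a score $\theta_i^*$, and

$$
\mathbb P(i\text{ beats }j)=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(a)=\frac1{1+e^{-a}}.
$$

Suppose that each pair is selected with probability $p$ and then compared $L$ times. For bounded scores, the maximum likelihood estimator (MLE) has error of order $1/\sqrt{pL}$ in $\ell_2$ and $\sqrt{\log n/(npL)}$ in $\ell_\infty$, and these orders are optimal (Negahban et al., 2017; Chen et al., 2019, 2022).

When human comparisons are scarce, one may simulate more from the fitted model, add them to the data, and refit. Repeated training on a model's own output can cause *model collapse* (Shumailov et al., 2024). The main theorem of Jin and Yu (2026, Theorem 3.1) shows that the iterated BTL estimator nevertheless retains both rates. Their proof runs an induction over rounds, with further inductions along two gradient descent trajectories. It uses two regularized estimators, a quadratic proxy and three leave-one-out constructions.

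This paper replaces that machinery with one estimate, the midpoint bound of Lemma B.2. Both rates then follow from a single martingale tail bound. The outside tools are the matrix Chernoff inequality, Gaussian concentration, Doob's maximal inequality and a covering bound for the sphere. No earlier result on the BTL model is used, even for the first round. The proof also removes the restrictions on the number of rounds and on $L$, and reaches the sparsest regime $p\asymp\log n/n$.

### 1.1 Related Works

**Ranking.** The sharp entrywise rate at $np\asymp\log n$ was obtained by leave-one-out analysis, by Chen et al. (2019) for the regularized MLE and by Chen et al. (2022) for the ordinary MLE. Several analyses of a single fit avoid that technique, at a logarithmic cost in this regime. Yang et al. (2024) require $npL$ to exceed a higher power of $\log n$. Han et al. (2026) have a remainder of order $\log^2 n/\lambda$, where $\lambda$ is the spectral gap of the comparison Laplacian, and Yang and Ma (2026) obtain the rate $\log^{3/2}n/\sqrt\lambda$.

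Two of our devices have counterparts in Han et al. (2026). They also analyze a surrogate likelihood and then localize. Their Lemma 2 gives, by a different proof, essentially the inverse-Laplacian estimate behind our Lemma A.3.

**Model collapse.** Gerstgrasser et al. (2024) and Dey and Donoho (2024) explained the stability of accumulating data through the convergence of $\sum_t t^{-2}$. Barzilai and Shamir (2025) obtained finite-sample bounds for the iterative MLE by subtracting consecutive score equations and summing the increments as a martingale plus a remainder. We use that outline, as do Jin and Yu. Both papers obtain the martingale by linearizing the score, whereas we obtain it by averaging the exact update.

The averaging step adapts a classical idea: write a discrete variable as a conditional expectation of a continuous one and apply Jensen's inequality. This is how Rademacher and Gaussian averages are compared (Ledoux and Talagrand, 1991, Chapter 4).

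### 1.2 Notation

Scalar functions act on vectors coordinatewise, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$, where $n\ge2$. Let $\Theta=\{x\in\mathbb R^n:\mathbf 1^\top x=0\}$. We write $\|A\|$ for the spectral norm and $\lambda_{\min,\perp}(A)$ for the minimum of $x^\top Ax$ over unit vectors $x\in\Theta$. A *box* is a product of subintervals of $[-1,1]$ of positive length. In our statements and proofs, the constants in $\lesssim$ and $\mathcal O(\cdot)$ are absolute.

### 1.3 Roadmap

Section 2 defines the process and Section 3 states the theorem. Section 4 explains the argument and Section 5 comments on its scope. Appendices A–C contain the complete proof.

## 2 Model Formulation

Fix $\theta^*\in\Theta$ and put

$$
\kappa=\exp\Big(\max_i\theta_i^*-\min_i\theta_i^*\Big),\qquad N=npL.
$$

Let $\mathcal G_1,\mathcal G_2,\dots$ be independent Erdős–Rényi graphs $\mathcal G(n,p)$. The matrix $B_t\in\mathbb R^{n\times m_t}$ has one column for each comparison in round $t$: every edge $\{i,j\}$ of $\mathcal G_t$, with $i>j$, contributes $L$ copies of $e_i-e_j$.

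Start from $\theta^{(0)}=\theta^*$. Round $t\ge1$ has two steps.

1. Given the graphs and all earlier outcomes, draw $y_t\in\{0,1\}^{m_t}$ with independent coordinates and mean $\sigma(B_t^\top\theta^{(t-1)})$.
2. Let $\theta^{(t)}$ be the minimizer over $\Theta$ of the negative log-likelihood

$$
\mathcal L_t(\theta)=\sum_{s=1}^t\Big\{\mathbf 1^\top\log\big(1+e^{B_s^\top\theta}\big)-y_s^\top B_s^\top\theta\Big\}.
$$

The process stops if there is no unique minimizer. The first batch is real and all later batches are synthetic. Jin and Yu number the batches from $0$ and divide the loss by $L$, which gives the same estimators $\theta^{(t)}$.

## 3 Main Results

### 3.1 Rate of Convergence of Iterative MLE

**Theorem 3.1 ($\ell_2$ and $\ell_\infty$ rates).** *There are absolute constants $C_0,C_1$ with the following property. Suppose that*

$$
np\ge100\log n\qquad\text{and}\qquad npL\ge C_0\kappa^4\log n. \tag{3.1}
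$$

*Then, with probability at least $1-\mathcal O(n^{-5})$, every $\theta^{(t)}$ exists and is unique, and*

$$
\sup_{t\ge1}\|\theta^{(t)}-\theta^*\|_2\le C_1\kappa\sqrt{\frac1{pL}},\qquad
\sup_{t\ge1}\|\theta^{(t)}-\theta^*\|_\infty\le C_1\kappa\sqrt{\frac{\log n}{npL}}.
$$

The proof is in Appendix B.

This statement contains Theorem 3.1 of Jin and Yu (2026). Their standing assumptions, made in their Section 2 and Appendix A, are that the scores lie in a fixed range and that $np\ge c_0\log n$ for a sufficiently large constant $c_0$. These give (3.1) for every $L\ge1$. The constant $c_0$ necessarily depends on the range. Indeed, if $L=1$ and one score exceeds all the others by $\log\kappa$, that item is undefeated in the first round with probability $(1-p/(1+\kappa))^{n-1}$, and then there is no unique MLE.

Their theorem further assumes that $L$ is at most polynomial in $n$, and it applies to those $t\lesssim n^3/(p\log n)$ for which

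$$
\log t\left[\frac{\sqrt{\log n}}{p\sqrt{nL}}+\frac1{\sqrt{np}}\Big(1+\frac{\log n}{\sqrt{np}}\Big)\right]=\mathcal O(1),\qquad
\frac1{t+1}\Big(\frac{\log n}{np}+\frac1{\sqrt{np}}\Big)\le c.
$$

For bounded $L$ and $t\ge2$, the first of these requires $np\gtrsim\sqrt{n\log n}$. None of these further conditions is needed here. In particular, the rates persist at $p\asymp\log n/n$, a case left open in their Section 6.

**Corollary 3.2 (Top-$K$ recovery).** *Assume (3.1), and let $\Delta_K>0$ be the gap between the $K$th and $(K+1)$th largest true scores. If $npL>4C_1^2\kappa^2\log n/\Delta_K^2$, then with probability at least $1-\mathcal O(n^{-5})$ every $\theta^{(t)}$ identifies the top $K$ items.*

*Proof.* On the event of Theorem 3.1, every coordinate error is less than $\Delta_K/2$. ∎

## 4 Proof Sketch of Theorem 3.1

**Step I: The update as a function on a cube.** Subtracting consecutive score equations gives $\theta^{(t)}=\Psi_t(y_t-q_t)$ and $\theta^{(t-1)}=\Psi_t(0)$, where $q_t$ is the conditional mean of $y_t$. We extend $\sigma$ linearly outside a bounded interval. For bounded $\kappa$, this makes $\Psi_t$ globally Lipschitz, with constant roughly $1/(t\sqrt N)$. We generate $y_t$ by thresholding a uniform point $V_t$ of $[-1,1]^{m_t}$. Observing $y_t$ confines $V_t$ to a box whose center is exactly $y_t-q_t$.

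**Step II: A midpoint bound.** The average of $\Psi_t$ over any box differs from its value at the center by roughly $\log n/(t^2N)$ in $\ell_\infty$. The reason is that the estimating equation is affine in the noise, so averaging it leaves an error governed by variances alone. Inverting the equation in $\ell_\infty$ costs a factor $\log n$. This cost is affordable even when $N\asymp\log n$, because it multiplies a variance of order $1/N$ rather than a squared maximal error of order $\log n/N$.

**Step III: Summation.** By Step II, the increment $\theta^{(t)}-\theta^{(t-1)}$ is close to the change in the conditional mean of $\Psi_t(V_t)$ when $y_t$ is revealed. These changes are sub-Gaussian martingale differences with summable variance proxies. The resulting bounds also show that the process stays where $\sigma$ was left unchanged.

## 5 Discussion

The random graphs enter the proof only through the two inequalities (A.1). The theorem therefore holds for every deterministic sequence of designs satisfying them, provided that $n\ge4$ and $N\ge C_0\kappa^4\log n$. At $t=1$, the argument proves the known sharp entrywise rate at the connectivity threshold without leave-one-out analysis.

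We have not tried to optimize the power of $\kappa$ in (3.1). Jin and Yu also prove a separate asymptotic normality theorem, which we do not treat. It would be interesting to know whether the martingale constructed here yields that result on sparser graphs.

## Appendix A Preliminaries

We need three routine facts, which are proved in Appendix C.

**Lemma A.1 (Graphs).** *If $np\ge100\log n$, then with probability at least $1-\mathcal O(n^{-5})$,*

$$
\lambda_{\min,\perp}\Big(\sum_{s=1}^tB_sB_s^\top\Big)\ge\frac{tN}2
\quad\text{and}\quad
\|B_t\|^2\le8Nt^{1/3}\qquad\text{for all }t\ge1. \tag{A.1}
$$

The factor $t^{1/3}$ serves only to allow a union bound over infinitely many rounds.

**Lemma A.2 (Concentration on boxes).** *If $V$ is uniform on a box and $f$ is real-valued and $\rho$-Lipschitz for the Euclidean norm, then*

$$
\operatorname{Var}f(V)\le\rho^2\qquad\text{and}\qquad
\mathbb E\,e^{a(f(V)-\mathbb Ef(V))}\le e^{a^2\rho^2/2}\quad\text{for all }a\in\mathbb R.
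$$

Next we modify the link. Put $\gamma=\sigma'(2+\log\kappa)$. Since $\sigma'(a)\ge e^{-|a|}/4$, we have $1/\gamma\le4e^2\kappa$. Define $\phi$ by

$$
\phi(0)=\tfrac12,\qquad \phi'=\max\{\sigma',\gamma\}.
$$

Then $\phi(a)=\sigma(a)$ for $|a|\le2+\log\kappa$. Also, $\phi'$ is $\frac14$-Lipschitz, because $|\sigma''|\le\frac14$. Set $F_0=0$ and

$$
F_t(x)=\sum_{s=1}^tB_s\,\phi(B_s^\top x),\qquad \lambda_t=\frac{\gamma tN}2.
$$

**Lemma A.3 (Inversion).** *Suppose that (A.1) holds and $n\ge4$. For each $t\ge1$, the map $F_t:\Theta\to\Theta$ is a bijection, and for all $x,x'\in\Theta$,*

$$
\|x-x'\|_2\le\frac1{\lambda_t}\|F_t(x)-F_t(x')\|_2,\qquad
\|x-x'\|_\infty\le\frac{2\log n}{\lambda_t}\|F_t(x)-F_t(x')\|_\infty.
$$

## Appendix B Proof of Theorem 3.1

Condition (3.1) forces $n\ge4$. By Lemma A.1, we may fix a sequence of graphs satisfying (A.1). All probabilities below are conditional on this sequence.

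### B.1 Step I

Let $V_1,V_2,\dots$ be independent, with $V_t$ uniform on $[-1,1]^{m_t}$. Define an auxiliary process by $x_0=\theta^*$ and, for $t\ge1$,

$$
q_t=\sigma(B_t^\top x_{t-1}),\qquad \tilde y_{t,k}=\mathbb 1\{V_{t,k}>1-2q_{t,k}\}\quad(1\le k\le m_t),
$$

$$
\Psi_t(v)=F_t^{-1}\big(F_t(x_{t-1})+B_tv\big),\qquad x_t=\Psi_t(\tilde y_t-q_t). \tag{B.1}
$$

Since $B_tv\in\Theta$, Lemma A.3 shows that this process is always defined and that $\Psi_t$ is Lipschitz in the Euclidean norm with constant

$$
\rho_t=\|B_t\|/\lambda_t.
$$

A uniform variable on $[-1,1]$ exceeds $1-2q$ with probability $q$. We may therefore generate the true outcomes $y_t$ from the same $V_t$, using the thresholds $1-2\sigma(B_t^\top\theta^{(t-1)})$.

**Lemma B.1.** *If $\sup_t\|x_t-\theta^*\|_\infty\le1$, then every $\theta^{(t)}$ exists, is unique and equals $x_t$.*

*Proof.* For all $s$ and $t$, the entries of $B_s^\top x_t$ lie in the interval where $\phi=\sigma$. Hence (B.1) gives

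$$
F_t(x_t)=F_t(x_{t-1})+B_t(\tilde y_t-q_t)=F_{t-1}(x_{t-1})+B_t\tilde y_t.
$$

Summing yields $\sum_{s\le t}B_s\big(\sigma(B_s^\top x_t)-\tilde y_s\big)=0$. This is the score equation for the outcomes $\tilde y_1,\dots,\tilde y_t$. The loss is strictly convex on $\Theta$ by (A.1), so $x_t$ is the unique MLE for these outcomes. The two processes start at $\theta^*$ and use the same $V_t$, so their outcomes and estimates agree round by round. ∎

It remains to bound $x_t-\theta^*$.

### B.2 Step II

Let $D_t$ be the largest number of comparisons involving a single item in rounds $1,\dots,t$, and put $\beta_t=D_t\rho_t^2/\lambda_t$. As $D_t$ is a diagonal entry of $\sum_{s\le t}B_sB_s^\top$, (A.1) gives $D_t\le8Nt^{4/3}$. Therefore

$$
\rho_t^2\le\frac{32}{\gamma^2N}\,t^{-5/3},\qquad
\beta_t\le\frac{512}{\gamma^3N}\,t^{-4/3}. \tag{B.2}
$$

**Lemma B.2 (Midpoint bound).** *Fix $x_{t-1}$, and let $V$ be uniform on a box in $\mathbb R^{m_t}$ with center $c$. Then*

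$$
\|\mathbb E\Psi_t(V)-\Psi_t(c)\|_2\le\beta_t\sqrt n,\qquad
\|\mathbb E\Psi_t(V)-\Psi_t(c)\|_\infty\le\beta_t\log n.
$$

*Proof.* Write $X=\Psi_t(V)$. By (B.1), $F_t(X)$ is an affine function of $V$, so

$$
\mathbb EF_t(X)=F_t(\Psi_t(c)).
$$

Each difference $Z=X_i-X_j$ is a $\sqrt2\rho_t$-Lipschitz function of $V$. Expand $\phi(Z)$ around $\mathbb EZ$. The linear term has mean zero and $\phi'$ is $\frac14$-Lipschitz, so Lemma A.2 gives

$$
|\mathbb E\phi(Z)-\phi(\mathbb EZ)|\le\tfrac18\operatorname{Var}Z\le\tfrac14\rho_t^2.
$$

Every coordinate of $F_t(X)$ is a signed sum of at most $D_t$ such terms $\phi(Z)$. Consequently,

$$
\|F_t(\Psi_t(c))-F_t(\mathbb EX)\|_\infty=\|\mathbb EF_t(X)-F_t(\mathbb EX)\|_\infty\le\tfrac14D_t\rho_t^2.
$$

Both claims follow from Lemma A.3, using $\|\cdot\|_2\le\sqrt n\,\|\cdot\|_\infty$ for the first. ∎

### B.3 Step III

Let $\mathcal F_t$ be the $\sigma$-field generated by $\tilde y_1,\dots,\tilde y_t$. Both $q_t$ and $\Psi_t$ are determined by $\mathcal F_{t-1}$. The conditional laws of $V_t$ are as follows.

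- Given $\mathcal F_{t-1}$, it is uniform on $[-1,1]^{m_t}$. This box has center $0$, and $\Psi_t(0)=x_{t-1}$.
- Given $\mathcal F_t$, it is uniform on the box whose $k$th side is $(1-2q_{t,k},1]$ if $\tilde y_{t,k}=1$ and $[-1,1-2q_{t,k}]$ otherwise. These intervals have midpoints $1-q_{t,k}$ and $-q_{t,k}$. The box thus has center $\tilde y_t-q_t$, and $\Psi_t(\tilde y_t-q_t)=x_t$.

Define martingale differences and their sums by

$$
M_t=\mathbb E[\Psi_t(V_t)\mid\mathcal F_t]-\mathbb E[\Psi_t(V_t)\mid\mathcal F_{t-1}],\qquad S_t=\sum_{s=1}^tM_s.
$$

By (B.2),

$$
\nu:=\sum_{t\ge1}\rho_t^2\lesssim\frac{\kappa^2}N,\qquad
\beta:=\sum_{t\ge1}\beta_t\lesssim\frac{\kappa^3}N.
$$

Apply Lemma B.2 to the two boxes above. It shows that $x_t-x_{t-1}-M_t$ has norm at most $2\beta_t\sqrt n$ in $\ell_2$ and $2\beta_t\log n$ in $\ell_\infty$. Summing over rounds gives, for every $t$,

$$
\|x_t-\theta^*-S_t\|_2\le2\beta\sqrt n,\qquad
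\|x_t-\theta^*-S_t\|_\infty\le2\beta\log n. \tag{B.3}
$$

Now fix a unit vector $u\in\mathbb R^n$ and put $Y_t=u^\top\Psi_t(V_t)$. Conditional Jensen's inequality and Lemma A.2 give

$$
\mathbb E\big[e^{a\,u^\top M_t}\mid\mathcal F_{t-1}\big]
\le\mathbb E\big[e^{a(Y_t-\mathbb E[Y_t\mid\mathcal F_{t-1}])}\mid\mathcal F_{t-1}\big]
\le e^{a^2\rho_t^2/2}.
$$

Thus $e^{a\,u^\top S_t}$ is a nonnegative submartingale with mean at most $e^{a^2\nu/2}$. For $h>0$, Doob's maximal inequality with $a=\sqrt{2h/\nu}$ yields

$$
\mathbb P\Big(\sup_t u^\top S_t>\sqrt{2\nu h}\Big)\le e^{-h}. \tag{B.4}
$$

The unit sphere has a $\frac12$-net $\mathcal U$ with at most $5^n$ points (Vershynin, 2012, Lemma 5.2), and $\|z\|_2\le2\max_{u\in\mathcal U}u^\top z$ for every $z$. Apply (B.4) to each $u\in\mathcal U$ with $h=7n$, and to each $u=\pm e_i$ with $h=6\log n$. The total failure probability is at most $5^ne^{-7n}+2n^{-5}\le3n^{-5}$. Outside this event, (B.3) gives

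$$
\sup_t\|x_t-\theta^*\|_2\lesssim\kappa\sqrt{\frac nN}+\frac{\kappa^3\sqrt n}N,\qquad
\sup_t\|x_t-\theta^*\|_\infty\lesssim\kappa\sqrt{\frac{\log n}N}+\frac{\kappa^3\log n}N.
$$

If $N\ge C_0\kappa^4\log n$ with $C_0\ge1$, the second term in each bound is at most the first. For a large enough absolute constant $C_0$, we also get $\sup_t\|x_t-\theta^*\|_\infty\le1$. Lemma B.1 then gives $\theta^{(t)}=x_t$ for all $t$, and substituting $N=npL$ proves the theorem. ∎

## Appendix C Proof of Auxiliary Lemmas in Appendix A

### C.1 Proof of Lemma A.1

We use the following case of the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Let $W$ be a finite sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $2$, with $\mathbb EW=\mu I$. Then $d(e^{a-1}a^{-a})^{\mu/2}$ bounds $\mathbb P(\lambda_{\min}(W)\le a\mu)$ for $0<a\le1$, and bounds $\mathbb P(\|W\|\ge a\mu)$ for $a\ge1$. This quantity is at most $de^{-\mu/16}$ when $a=\frac12$, and at most $de^{-a\mu/2}$ when $a\ge8$.

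Restricted to $\Theta$, the Laplacian $B_tB_t^\top/L$ is such a sum with $\mu=np$, and $\sum_{s\le t}B_sB_s^\top/L$ is one with $\mu=tnp$. Hence (A.1) fails with probability at most

$$
n\sum_{t\ge1}\Big(e^{-tnp/16}+e^{-4np\,t^{1/3}}\Big)\le2n\sum_{t\ge1}n^{-6t^{1/3}}=\mathcal O(n^{-5}).\qquad∎
$$

### C.2 Proof of Lemma A.2

For a standard Gaussian vector $g$ and a $\rho$-Lipschitz function $f$, one has $\mathbb Ee^{a(f(g)-\mathbb Ef(g))}\le e^{a^2\rho^2/2}$ for all real $a$ (Boucheron et al., 2013, Theorem 5.5). The transfer to a box is classical. The uniform law on $\prod_k[b_k,b_k+l_k]$ is the law of $(b_k+l_k\Phi(g_k))_k$, where $\Phi$ is the normal distribution function. This map is $1$-Lipschitz because $l_k\Phi'\le2/\sqrt{2\pi}<1$, which proves the exponential bound. Expanding that bound to second order at $a=0$ gives the variance bound. ∎

### C.3 Proof of Lemma A.3

The map $F_t$ takes values in $\Theta$ and is the gradient of $f(x)=\sum_{s\le t}\mathbf 1^\top\psi(B_s^\top x)$, where $\psi'=\phi$. By (A.1) and $\phi'\ge\gamma$, the function $f$ is strongly convex on $\Theta$. For each $w\in\Theta$, the minimizer of $f(x)-w^\top x$ over $\Theta$ is therefore the unique solution in $\Theta$ of $F_t(x)=w$.

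Let $z=x-x'$. Applying the mean value theorem to each comparison gives

$$
F_t(x)-F_t(x')=Hz,\qquad H=\sum_{s\le t}B_sW_sB_s^\top,
$$

where each $W_s$ is diagonal with diagonal entries at least $\gamma$. So $H$ is a weighted graph Laplacian with $\lambda_{\min,\perp}(H)\ge\lambda_t$. This proves the $\ell_2$ bound.

The matrix $-H$ has zero row sums and nonnegative off-diagonal entries. Hence $e^{-rH}$ is a stochastic matrix for $r\ge0$, and it does not increase the $\ell_\infty$ norm. Take $\tau=(\log n)/\lambda_t$ in the identity

$$
z=e^{-\tau H}z+\int_0^\tau e^{-rH}Hz\,dr.
$$

Since $\|e^{-\tau H}z\|_\infty\le e^{-\tau\lambda_t}\|z\|_2\le n^{-1/2}\|z\|_\infty\le\frac12\|z\|_\infty$, we obtain $\|z\|_\infty\le2\tau\|Hz\|_\infty$, which is the $\ell_\infty$ bound. ∎
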